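\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\oL}{\overline{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{First-Order Regret of Thompson Sampling\\ from the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bubeck and Sellke proved that in online combinatorial optimization, under any prior on the losses, Thompson Sampling has Bayesian regret $\tilde O(\sqrt{m\E[L^*]})$ with full information and $\tilde O(\sqrt{d\E[L^*]})$ with semi-bandit feedback. Here an action consists of $m$ out of $d$ arms, and $L^*$ is the loss of the best action. We give a self-contained proof that takes a few lines for each game. The square roots of the player's loss and of the optimal loss are compared by one triangle inequality in $L^2$, and the squared distance is bounded by a telescoping sum. There is no information ratio, learning rate or partition of the arms.

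A weighted form of the argument gives their sharper estimates under an almost sure bound on $L^*$, including those for Thresholded Thompson Sampling, without martingale concentration. It also improves the factor $\log m$ in those estimates to $\sqrt{\log m}$.
\end{abstract}

\section{Introduction}

An instance of online combinatorial optimization consists of a set of actions $\cA\subseteq\{0,1\}^d$, each with exactly $m\ge1$ nonzero coordinates, and of hidden loss vectors $\ell_1,\dots,\ell_T\in[0,1]^d$ fixed before play begins. In round $t$ the player picks $a_t\in\cA$, possibly at random, and pays $\langle\ell_t,a_t\rangle$. In the \emph{full information game} the player then sees $\ell_t$. In the \emph{semi-bandit game} the player sees $\ell_t(i)$ only for the arms $i$ with $a_t(i)=1$. Let $a^*$ be an action of least total loss, with ties broken by a fixed rule, and put
\[
L_T=\sum_{t=1}^T\langle\ell_t,a_t\rangle,\qquad
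L^*=\sum_{t=1}^T\langle\ell_t,a^*\rangle,\qquad
R_T=L_T-L^*.
\]

\subsection{First-order regret bounds}

A bound on the regret $R_T$ is called \emph{first-order} if it grows with $L^*$ in place of $T$. Up to logarithmic factors and additive terms, the rate is $\sqrt{mL^*}$ with full information \cite{KWK10} and $\sqrt{dL^*}$ for multi-armed bandits, that is, for semi-bandits with $m=1$ \cite{AAGO06}. Semi-bandits with general $m$ are studied in \cite{Neu15,LST18,WL18}. For $m=1$, Zhang \cite{Zha26} recently gave an efficient algorithm with regret $O(\sqrt{dL^*}+d)$. All of these results concern algorithms designed for the purpose.

\subsection{Thompson Sampling}

From now on the loss sequence is drawn from a known prior, on which we assume nothing. Thompson Sampling \cite{Tho33} draws $a_t$, using fresh randomness, from the posterior law of $a^*$. Russo and Van Roy \cite{RVR16} obtained $\sqrt T$ bounds for it by comparing regret with information gain in each round, and \cite{BDKP15} extended their method to losses that are dependent across time. The main theorem of Bubeck and Sellke says that Thompson Sampling also attains the first-order rates.

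\begin{theorem}[{\cite[Theorem 4]{BS20}}]\label{thm:BS}
Under every prior, the expected regret of Thompson Sampling is $\tilde O(\sqrt{m\E[L^*]})$ with full information and $\tilde O(\sqrt{d\E[L^*]})$ with semi-bandit feedback.
\end{theorem}

The explicit bounds behind this notation \cite[Section 3 and Theorem 12]{BS20} are
\[
O\Big(\sqrt{m\log(3d/m)\E[L^*]}+m\log(3d/m)\Big)
\quad\text{and}\quad
O\Big(\sqrt{d\log(T)\E[L^*]}+d\log T\Big).
\]
We prove them in the following form. Write $p_1=\E[a^*]\in[0,1]^d$ and
\[
H=\sum_{i=1}^d p_1(i)\log\frac1{p_1(i)},\qquad K=d\log(T+1).
\]
Since $\sum_ip_1(i)=m$, Jensen's inequality gives $H\le m\log(d/m)$.

\begin{theorem}\label{thm:main}
Under every prior, Thompson Sampling satisfies
\begin{align}
\sqrt{\E[L_T]}&\le\sqrt{\E[L^*]}+\sqrt H
&&\text{in the full information game,}\label{eq:full}\\
\sqrt{\E[L_T]}&\le\sqrt{\E[L^*]+d}+\sqrt K
&&\text{in the semi-bandit game.}\label{eq:semi}
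\end{align}
\end{theorem}

Squaring gives respectively
\[
\E[R_T]\le2\sqrt{H\E[L^*]}+H
\qquad\text{and}\qquad
\E[R_T]\le2\sqrt{K\E[L^*]}+2K+2d.
\]
This is Theorem~\ref{thm:BS}, with its explicit logarithms and additive terms. The whole proof is in Sections~\ref{sec:full} and~\ref{sec:semi}.

The remaining sections treat the refinements of \cite{BS20} that assume $L^*\le\oL$ almost surely, for a constant $\oL$. In that case their semi-bandit bound is $O(\log(m)\sqrt{d\oL}+md^2\log^2\oL+d\log T)$. Section~\ref{sec:improved} improves it to $O(\sqrt{d\oL\log(2m)}+d\log T)$, and Section~\ref{sec:threshold} removes the dependence on $T$ for their thresholded algorithm.

We know of two earlier routes to the semi-bandit half of Theorem~\ref{thm:BS}. The proof in \cite{BS20} rounds the losses to Bernoulli variables and bounds the gain in a potential through Bayes' rule and a one-sided Taylor estimate. It then separates rare from common arms, applies a weighted Cauchy--Schwarz inequality, and solves a self-bounding inequality. Alternatively, one can start from the theorem of Zimmert and Lattimore \cite{ZL19} that bounds Bayesian regret by the stability of mirror descent. No first-order bound is stated there. To derive one, it remains to modify the log barrier so that its diameter is finite, to bound its stability by the player's loss (compare \cite{WL18}), and to tune a learning rate and solve for the regret. In our proof all of these steps are replaced by Lemma~\ref{lem:triangle}, which uses only the triangle inequality and $\log z\le z-1$.

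Several ingredients are borrowed. Working one coordinate at a time, and shifting the logarithm by $1/T$, come from \cite{BS20}. Replacing $a^*$ by its next posterior mean against an importance-weighted loss comes from \cite{ZL19}. The two inequalities in Lemma~\ref{lem:triangle} are classical, and Hutter \cite{Hut07} used them to compare square roots of cumulative losses in Bayesian sequence prediction. Hellinger-type distances also drive the first-order bounds of \cite{FK21,NPS24} for realizable contextual bandits. Our contribution to the proof of Theorem~\ref{thm:BS} is the substitution in Section~\ref{sec:semi}, which lets this comparison handle semi-bandit feedback and arbitrary priors in a single step.

\section{The triangle inequality and the full information game}\label{sec:full}

We first record the facts used in both games, and then apply them with full information.

\subsection{Preparation}

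Let $\cF_t$ be generated by the actions and feedback before round $t$, and write $\E_t=\E[\,\cdot\mid\cF_t]$. The posterior means $p_t=\E_t[a^*]$, $1\le t\le T+1$, form a martingale in $[0,1]^d$. We work one arm at a time and usually omit its index. Thus $\ell_t,a_t,a^*,p_t$ stand for their $i$-th coordinates, and for instance $L_T=\sum_{t,i}\ell_ta_t$.

For a random variable $X\ge0$ we have
\begin{align}
\E[Xp_{t+1}]&=\E[Xa^*]&&\text{if $X$ is $\cF_{t+1}$-measurable,}\label{eq:tower}\\
\E[Xa_t]&=\E[Xp_t]&&\text{if $X$ is determined by $\cF_t$ and the loss sequence.}\label{eq:fresh}
\end{align}
The first identity is the definition of $p_{t+1}$. The second holds because, given $\cF_t$, the action $a_t$ has mean $p_t$ and is independent of the loss sequence.

\subsection{Comparing square roots}

For $u,v\ge0$ let $D(u,v)=u\log(u/v)-u+v$, where $D(0,v)=v$, and $D(u,0)=\infty$ if $u>0$.

\begin{lemma}\label{lem:triangle}
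For finitely many bounded random variables $u_j,v_j\ge0$ and $w_j\in[0,1]$,
\[
\bigg(\sqrt{\E\sum_jw_ju_j}-\sqrt{\E\sum_jw_jv_j}\bigg)^2\le\E\sum_jD(u_j,v_j).
\]
\end{lemma}

\begin{proof}
The two square roots are the $L^2$ norms of the random vectors $(\sqrt{w_ju_j})_j$ and $(\sqrt{w_jv_j})_j$. By the triangle inequality and $w_j\le1$, the left side is at most $\E\sum_j(\sqrt{u_j}-\sqrt{v_j})^2$. For $u,v>0$, the bound $\log z\le z-1$ at $z=\sqrt{v/u}$ gives
\[
D(u,v)\ge2u\big(1-\sqrt{v/u}\big)-u+v=(\sqrt u-\sqrt v)^2.
\]
The same conclusion is immediate if $uv=0$.
\end{proof}

\subsection{First-order regret with full information}

\begin{proof}[Proof of \eqref{eq:full}]
Apply Lemma~\ref{lem:triangle}, with $j$ ranging over the pairs $(t,i)$, to
\[
w=\ell_t,\qquad u=p_{t+1},\qquad v=p_t.
\]
Since $\ell_t$ is observed in round $t$, \eqref{eq:tower} gives $\E\sum wu=\E[L^*]$. By \eqref{eq:fresh}, $\E\sum wv=\E[L_T]$. Finally, $\E_t[p_{t+1}]=p_t$ implies
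\[
\E[D(p_{t+1},p_t)]=\E[p_{t+1}\log p_{t+1}-p_t\log p_t].
\]
The sum over $t$ telescopes and $p_{T+1}\log p_{T+1}\le0$, so $\E\sum D(u,v)\le H$.
\end{proof}

\begin{remark}
The full information bound in \cite{BS20} has leading constant $\sqrt2$, and the same three computations recover it. As $D$ is convex and homogeneous of degree one, Jensen's inequality gives $D(\E[L^*],\E[L_T])\le\E\sum wD(u,v)\le H$. If $\E[L^*]=0$, this says $\E[R_T]\le H$. Otherwise we may assume $\E[L_T]=(1+z+z^2/2)\E[L^*]$ with $z\ge0$. Then $\log(1+z+z^2/2)\le z$ gives $\E[L^*]z^2/2\le H$, whence $\E[R_T]\le\sqrt{2H\E[L^*]}+H$. The bound of \cite{BS20} is $\sqrt{2H^c\E[L^*]}+2H^c$, where their coordinate entropy $H^c$ is at least $H$.
\end{remark}

\section{Semi-bandit setting}\label{sec:semi}

Now \eqref{eq:tower} does not apply to $\ell_t$, which may go unobserved. It does apply to the loss $\ell_ta_t$ actually paid, so we take that as the weight.

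\begin{proof}[Proof of \eqref{eq:semi}]
Let $q_t=p_t+1/T$ and apply Lemma~\ref{lem:triangle} to
\[
w=\ell_ta_t,\qquad u=1,\qquad v=q_{t+1}/q_t.
\]
Then $\E\sum wu=\E[L_T]$. Using \eqref{eq:tower} and then \eqref{eq:fresh},
\begin{equation}\label{eq:key}
\E[wv]=\E\Big[\frac{\ell_ta_t}{q_t}\Big(a^*+\frac1T\Big)\Big]
=\E\Big[\frac{\ell_tp_t}{q_t}\Big(a^*+\frac1T\Big)\Big]
\le\E[\ell_ta^*]+\frac1T,
\end{equation}
so $\E\sum wv\le\E[L^*]+d$. Finally, $\E_t[v]=1$ implies
\[
\E[D(1,v)]=\E[\log q_t-\log q_{t+1}].
\]
The sum over $t$ telescopes and $q_1/q_{T+1}\le T+1$, so $\E\sum D(u,v)\le d\log(T+1)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}, and hence of Theorem~\ref{thm:BS}.

\section{Improved estimates under an almost sure bound}\label{sec:improved}

For the rest of the paper the feedback is semi-bandit and $L^*\le\oL$ almost surely. Under this assumption Bubeck and Sellke remove $\log T$ from the leading term. They use Freedman's inequality to bound the loss an arm can accumulate before the posterior abandons it, and they group the arms of $a^*$ dyadically by rank. We use instead the fact that an optimal arm is unlikely ever to have small posterior probability. Set
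\[
B=\min\bigg\{5\sqrt{d\log(1+\sqrt m)},\ \ 4\sum_{i=1}^d\sqrt{p_1(i)(1-p_1(i))}\bigg\}.
\]

\begin{theorem}\label{thm:bounded}
If $L^*\le\oL$ almost surely, then Thompson Sampling satisfies
\[
\E[R_T]\le B\sqrt{\oL}+4d\log(1+\sqrt T)+d.
\]
\end{theorem}

The first entry of the minimum improves Theorems 10 and 11 of \cite{BS20}. The second gives their prior-dependent bounds for $m=1$ (Theorems 7 and 8). Those have leading terms $\sqrt{dH\oL}$ and $\sqrt{d^\alpha H_\alpha\oL}$, where $0<\alpha<1$ and $H_\alpha=\sum_i(p_1^\alpha-p_1)/(\alpha(1-\alpha))$. Indeed, Cauchy--Schwarz and $1-p\le\log(1/p)$ give $B\le4\sqrt{dH}$. Likewise, Cauchy--Schwarz and $(1-\alpha)(1-p)\le1-p^{1-\alpha}$ give
\[
(B/4)^2\le\sum_ip_1^{1-\alpha}\cdot\sum_ip_1^\alpha(1-p_1)\le d^\alpha\cdot\alpha H_\alpha.
\]

\subsection{Two facts about the posterior}

The two lemmas below hold for every strategy. Put
\[
s_t=\sqrt{p_t},\qquad\rho_t=s_{t+1}/s_t,\qquad W=\max_{t\le T}\,a^*/s_t.
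\]
On the event $p_t=0$ we have $a^*=p_{t+1}=0$ almost surely, and there we set $\rho_t=1$ and $a^*/s_t=0$. The first lemma is a form of Ville's maximal inequality. Related martingale arguments for Thompson Sampling appear in \cite{LL16}.

\begin{lemma}\label{lem:max}
We have $\E[W(i)]\le2s_1(i)$ for each arm $i$, and $\E[\max_iW(i)]\le2\sqrt d$.
\end{lemma}

\begin{proof}
Fix an arm and $z>0$. Let $\tau$ be the first $t\le T$ with $p_t<z^{-2}$, or $\infty$ if there is none. Then
\[
\P[W>z]=\sum_{t=1}^T\E[a^*1_{\tau=t}]=\sum_{t=1}^T\E[p_t1_{\tau=t}]\le z^{-2}.
\]
Also $\P[W>z]\le\P[a^*=1]=p_1$, and a union bound gives $\P[\max_iW(i)>z]\le\min(1,dz^{-2})$. Integrate these tails using $\int_0^\infty\min(b,cz^{-2})\,\mathrm dz=2\sqrt{bc}$.
\end{proof}

The second lemma telescopes $\sqrt{p_t}$, as in \cite{LS19}.

\begin{lemma}\label{lem:move}
For each arm and each $\sigma>0$,
\[
\E\sum_ts_t(1-\rho_t)^2\le2s_1(1-p_1),\qquad
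\E\sum_t\frac{s_t}{s_t+\sigma}(1-\rho_t)^2\le2\log\Big(1+\frac{s_1}\sigma\Big).
\]
\end{lemma}

\begin{proof}
Since $\E_t[\rho_t^2]=1$, we have $\E_t[s_t(1-\rho_t)^2]=2\E_t[s_t-s_{t+1}]$. Summing this identity gives the first bound, because $\E[s_{T+1}]\ge\E[p_{T+1}]=p_1\ge s_1p_1$. For the second, divide the identity by $s_t+\sigma$ before summing, and use
\[
\frac{s_t-s_{t+1}}{s_t+\sigma}\le\log(s_t+\sigma)-\log(s_{t+1}+\sigma).\qedhere
\]
\end{proof}

\subsection{A weighted triangle inequality}

To cover thresholding as well, we allow the playing probabilities $\hat p_t=\E_t[a_t]$ to differ from $p_t$. Identity \eqref{eq:fresh} then holds with $\hat p_t$ on the right.

\begin{proposition}\label{prop:general}
Let $\kappa\ge1$ and $\gamma>0$. If $L^*\le\oL$ almost surely, then any strategy with $\hat p_t\le\kappa p_t$ for all rounds and arms satisfies
\[
\E[R_T]\le B\sqrt{\kappa\oL}+(\kappa-1)\oL+4d\log(1+\gamma^{-1/2})+\E\sum_{t,i}\hat p_t1_{p_t\le\gamma}.
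\]
\end{proposition}

\begin{proof}
Pairs $(t,i)$ with $p_t=0$ contribute to neither $L_T$ nor $L^*$, and we drop them throughout. Let $\eta_t=\eta_t(i)>0$ be $\cF_t$-measurable. As in \eqref{eq:key},
\[
\E\big[(1+\eta_t)\ell_ta_t\rho_t^2\big]
=\E\big[(1+\eta_t)\ell_ta^*\hat p_t/p_t\big]
\le\kappa\,\E\big[(1+\eta_t)\ell_ta^*\big].
\]
Multiply the inequality
\[
1\le\big(\rho_t+(1-\rho_t)_+\big)^2\le(1+\eta_t)\rho_t^2+(1+1/\eta_t)(1-\rho_t)_+^2
\]
by $\ell_ta_t$, sum, and take expectations. This gives
\[
\E[L_T]\le\kappa\,\E[L^*]+\E\sum_{t,i}a_t(1-\rho_t)_+^2+M,
\qquad
M=\E\sum_{t,i}\Big(\kappa\eta_t\ell_ta^*+\frac{(1-\rho_t)^2}{\eta_t}\Big).
\]
In the middle term, the pairs with $p_t\le\gamma$ contribute at most $\E\sum\hat p_t1_{p_t\le\gamma}$. The other pairs have $a_t\le2s_t/(s_t+\sqrt\gamma)$, so by Lemma~\ref{lem:move} they contribute at most $4d\log(1+\gamma^{-1/2})$. It remains to show that $\inf_\eta M\le B\sqrt{\kappa\oL}$.

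First take $\eta_t=\lambda(s_t+d^{-1/2})/s_t$ for a constant $\lambda>0$. Then
\[
\sum_{t,i}\eta_t\ell_ta^*\le\lambda\oL\Big(1+d^{-1/2}\max_iW(i)\Big).
\]
Lemmas~\ref{lem:max} and~\ref{lem:move}, followed by Jensen's inequality, give
\[
M\le3\kappa\lambda\oL+\frac2\lambda\sum_i\log\big(1+\sqrt{dp_1(i)}\big)
\le3\kappa\lambda\oL+\frac{2d}\lambda\log(1+\sqrt m).
\]
The infimum of the right side over $\lambda$ is $\sqrt{24\kappa\oL d\log(1+\sqrt m)}$.

Next take $\eta_t(i)=\lambda_i/s_t(i)$ for constants $\lambda_i>0$. For arm $i$ we have $\sum_t\eta_t\ell_ta^*\le\lambda_i\oL\,W$. By the same two lemmas, this arm contributes at most
\[
2\kappa\lambda_i\oL s_1+2s_1(1-p_1)/\lambda_i
\]
to $M$. The infimum over $\lambda_i$ is $4\sqrt{\kappa\oL p_1(1-p_1)}$, and summing over the arms finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Use Proposition~\ref{prop:general} with $\hat p_t=p_t$, $\kappa=1$ and $\gamma=1/T$. Its last term is at most $dT\gamma=d$.
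\end{proof}

\section{Thresholded Thompson Sampling}\label{sec:threshold}

The horizon entered Theorem~\ref{thm:bounded} only through plays of arms with $p_t\le\gamma$. The thresholded algorithm of \cite{BS20} forbids such plays. Fix $0<\gamma\le1/(2d)$ and identify actions with subsets of $\{1,\dots,d\}$. In round $t$ the algorithm starts from $\cC=\{1,\dots,d\}$. As long as some $i\in\cC$ has
\[
\P[\,i\in a^*\text{ and }a^*\subseteq\cC\mid\cF_t]\le\gamma,
\]
it deletes one such $i$ from $\cC$. It then draws $a_t$ from the posterior law of $a^*$ conditioned on $a^*\subseteq\cC$.

\begin{theorem}\label{thm:threshold}
If $L^*\le\oL$ almost surely, then Thompson Sampling thresholded at $\gamma$ satisfies
\[
\E[R_T]\le B\sqrt{2\oL}+2\gamma d\oL+4d\log(1+\gamma^{-1/2}).
\]
For $\gamma=1/(2d+\oL)$ this is $O\big(\sqrt{d\oL\log(2m)}+d\log(2d)\big)$.
\end{theorem}

\begin{proof}
Each deletion lowers the posterior probability of $a^*\subseteq\cC$ by at most $\gamma$. Hence $\hat p_t\le p_t/(1-\gamma d)\le(1+2\gamma d)p_t$. Every arm with $p_t\le\gamma$ is deleted, so it has $\hat p_t=0$. Proposition~\ref{prop:general} with $\kappa=1+2\gamma d\le2$ gives the first claim. For the second, $\log(1+z)\le\sqrt z$ implies $d\log(2d+\oL)\le d\log(2d)+\sqrt{d\oL}$.
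\end{proof}

With the threshold $\gamma=m\log^2(\oL)/\oL$ of \cite{BS20} and $\oL\ge e$, the bound becomes $O(\sqrt{d\oL\log(2m)}+md\log^2\oL)$. This recovers their Theorems 13 and 14.

\end{document}
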